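\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=24mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\db}{\bar\partial}
\newcommand{\jb}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{When can an attack on a Gaussian sample be concealed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An adversary sees a Gaussian sample and then has to shift it. We determine which shifts can be made without changing its distribution: a random vector in $\R^d$ is a difference of two $N(0,tI)$ vectors for some $t$ if and only if it is centered, subgaussian, and satisfies one explicit Diophantine inequality. We find, up to absolute constants, the detectability radius of every attack set invariant under permutations and sign changes, and we find the order of the critical amplitude for finite alphabets. We also show that one normality test is optimal, up to a constant factor in amplitude, against all permutation-invariant attacks.
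\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Let $X$ be a standard Gaussian vector in $\R^n$, with law $\gamma$, and let $\Theta\subset\R^n$ be a nonempty Borel set. A classifier receives $X'$ and has to choose between
\[
H_0: X'=X,\qquad H_1: X'=X+\theta,
\]
where an adversary selects $\theta\in\Theta$ after seeing $X$. If the classifier accepts $H_0$ on a Borel set $\Omega$, the two worst-case error probabilities are $1-\gamma(\Omega)$ and $\gamma(\Omega-\Theta)$. As in \cite{MPV}, call $\Theta$ \emph{detectable} if both can be made at most $0.1$, and define the detectability radius
\[
r(\Theta)=\sup\{a>0: a\Theta\text{ is not detectable}\}.
\]
Each player has a simple way to succeed. For the classifier,
\begin{equation}\label{sep}
\Theta\cap(\Omega-\Omega)=\emptyset\quad\Longrightarrow\quad\gamma(\Omega-\Theta)\le1-\gamma(\Omega).
\end{equation}
For the adversary, suppose that $Y-X\in\Theta$ almost surely, where the laws of $X$ and $Y$ are within $\varepsilon$ of $\gamma$ in total variation. Since $Y\in\Omega$ forces $X\in\Omega-\Theta$, every test satisfies
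\begin{equation}\label{couple}
1-\gamma(\Omega)+\gamma(\Omega-\Theta)\ge1-2\varepsilon.
\end{equation}

Smirnov \cite{Sm} studied coordinate shifts in $\{-a,0,a\}$ and found that a parity test detects the hypercube $\{\pm a\}^n$ down to amplitudes of order $1/\sqrt{\ln n}$. Detectability thus depends on the arithmetic of the shifts as well as on their size. Our main result identifies all obstructions to a shift that leaves the distribution unchanged.

Say that a random vector $\theta\in\R^d$ is \emph{concealed at variance $t$} if it can be coupled with a vector $X$ so that both $X$ and $X+\theta$ have law $N(0,tI)$. Adding independent noise to $X$ shows that this property persists as $t$ grows. Let $\|\theta\|_{\psi_2}=\inf\{b>0:\E e^{|\theta|^2/b^2}\le2\}$, and call $\theta$ subgaussian if this is finite. With $\theta'$ an independent copy of $\theta$, put
\[
N(\xi)=\E|e^{i\xi\cdot\theta}-1|,\qquad
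\Delta(\xi)=\E|e^{i\xi\cdot\theta}-e^{i\xi\cdot\theta'}|,\qquad\xi\in\R^d.
\]

\begin{proposition}[Two Gaussians]\label{main}
Let $\theta$ be any random vector in $\R^d$.
\begin{enumerate}
\item If $\theta$ is concealed at variance $t$, then it is centered and subgaussian, and $N(\xi)\le e^{t|\xi|^2/2}\Delta(\xi)$ for all $\xi$.
\item Conversely, suppose that $\theta$ is centered and subgaussian, and that for some $s$,
\begin{equation}\label{dio}
N(\xi)\le e^{s(1+|\xi|^2)}\Delta(\xi)\qquad\text{for all }\xi\in\R^d.
\end{equation}
Then $\theta$ is concealed at every sufficiently large variance.
\end{enumerate}
\end{proposition}

Condition \eqref{dio} says that whenever $\xi\cdot\theta$ is extremely close to a constant modulo $2\pi$, the constant is close to zero. It holds, for example, if the law of $\theta$ has an absolutely continuous component or an atom at the origin. For symmetric $\theta$ with characteristic function $\varphi$, we have $(1-\varphi^2)/2\le\Delta\le2\sqrt{1-\varphi^2}$ and $1-\varphi\le N\le1-\varphi+\Delta$. In that case \eqref{dio} is equivalent, after changing $s$, to
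\[
1+\varphi(\xi)\ge e^{-s(1+|\xi|^2)}.
\]

For a symmetric real variable $\vartheta$ we also find the order of the least possible variance. Define
\[
Q(\vartheta)=\|\vartheta\|_{\psi_2}+\sup_{\xi\ne0}\frac1{|\xi|}\sqrt{\ln\frac1{\E|\cos\xi\vartheta|}}.
\]
To a point $\theta\in\R^n$ associate the variable $\vartheta_\theta=\pm\theta_J$, where the sign is uniform, $J$ is independent and uniform on $\{0,\dots,n\}$, and $\theta_0=0$.

\begin{proposition}[Symmetric attacks]\label{sym}
Let $\vartheta$ be a symmetric real variable. Let $\Theta\subset\R^n$ be invariant under permutations and sign changes of the coordinates, and set $q=\inf_{\theta\in\Theta}Q(\vartheta_\theta)$. The following hold with absolute constants $c,C>0$.
\begin{enumerate}
\item If $\vartheta$ is concealed at variance $t$, then $t\ge cQ(\vartheta)^2$. If $aq>C$, then $a\Theta$ is detectable.
\item Conversely, if $Q(\vartheta)<\infty$, then $\vartheta$ is concealed at variance $CQ(\vartheta)^2$. If $aq<c$, then $a\Theta$ is not detectable.
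\end{enumerate}
In particular, $r(\Theta)\asymp1/q$, uniformly in $n$ and $\Theta$.
\end{proposition}

For the hypercube, the frequency $\xi=\pi/2$ gives $\E|\cos\xi\vartheta_\theta|=1/(n+1)$, which accounts for the scale $1/\sqrt{\ln n}$.

Next, let the observations lie in $\R^d$, and require the adversary to shift each by a letter of a finite alphabet $A\subset\R^d\setminus\{0\}$. Thus $\Theta=A^n\subset\R^{dn}$. Put
\[
N_A(\xi)=\max_{b\in A}|e^{i\xi\cdot b}-1|,\qquad
\Delta_A(\xi)=\max_{b,b'\in A}|e^{i\xi\cdot b}-e^{i\xi\cdot b'}|,
\]
and let $s_n$ be the least $s\ge1$ such that
\[
N_A(\xi)\le e^{s(1+|\xi|^2)}\bigl(\Delta_A(\xi)+n^{-1/2}\bigr)\qquad\text{for all }\xi.
\]

\begin{proposition}[Alphabets]\label{alph}
Suppose that the origin is interior to the convex hull of $A$. The following hold with constants depending only on $A$.
\begin{enumerate}
\item If $a>C/\sqrt{s_n}$, then $aA^n$ is detectable.
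\item Conversely, if $a<c/\sqrt{s_n}$, then $aA^n$ is not detectable. If $\sup_ns_n<\infty$, then for all small $a$ there is a Markov chain with steps in $aA$ that preserves $N(0,I_d)$ exactly.
\end{enumerate}
\end{proposition}

Call $A$ \emph{perfect} if such a chain exists for some $a>0$. By \eqref{couple} and the proposition, this happens exactly when $s_n$ is bounded. Call $A\subset\R$ \emph{periodic} if $A\subset b+h\mathbb Z$ for some $h>0$ and $b\notin h\mathbb Z$.

\begin{corollary}\label{class}
Let $A\subset\R\setminus\{0\}$ be finite, with letters of both signs.
\begin{enumerate}
\item If $A$ is periodic, then $r(A^n)\asymp1/\sqrt{\ln n}$ for $n\ge2$. Otherwise $r(A^n)\sqrt{\ln n}\to\infty$.
\item Every nonperiodic alphabet of algebraic numbers is perfect. So is almost every alphabet with a given number $k\ge3$ of letters.
\item The alphabet $\{-1,1,b\}$ is perfect if and only if, for some $C$, we have $|qb-p|\ge e^{-Cq^2}$ for all odd integers $p,q$.
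\end{enumerate}
\end{corollary}

Parts (1) of the three propositions are elementary and are proved in \S\,\ref{part1}. The work lies in parts (2), proved in \S\,\ref{part2}. We look for the conditional Laplace transform of $X$ given $\theta$ in the form $e^{tz\cdot z/2}h_\theta(z)$. Concealment then amounts to the equations
\begin{equation}\label{bezout}
\E h_\theta(z)=\E h_\theta(z)e^{z\cdot\theta}=1,\qquad h_\theta(0)=1,
\end{equation}
together with positivity of the conditional densities. Near $\R^d$ there is an explicit solution, built from $x/(e^x-1)$, which is positive at real points. Elsewhere, \eqref{dio} gives local solutions. The lemmas of \S\,\ref{entire} glue these into an entire solution without destroying positivity. Before that, \S\,\ref{perm} treats a simpler problem and shows that one test serves for all permutation-invariant $\Theta$.

The two-Gaussian question has some history. Talagrand \cite{Tal} showed that two summands do not suffice in his convexity problem. Song \cite{Song}, in dimension one, and Hua, Song and Tudose \cite{HST}, in all dimensions, proved that every centered vector with a small enough subgaussian constant is a sum of \emph{three} standard Gaussians. They also note that this fails for two. Gaussian-preserving walks with steps in $\{0,\pm1\}$ and in $\{\pm1,2\}$ were built from theta series by Liu, Sah and Sawhney \cite{LSS}, and the first of these also appears in \cite{Sm}. Contractions of a Gaussian vector, once centered, are known to be averages of two Gaussians; see \cite[Lemma 2.4]{Song}. We know of no earlier necessary and sufficient condition.

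On the testing side, Mendelson, Paouris and Vershynin \cite{MPV} computed $r(\Theta)$ for their highly symmetric sets, a class that excludes the hypercube. They conjectured that the focused Gaussian width gives its order in general. Huang \cite{Huang} disproved this with a periodic test and raised the problem of finding tests that capture both geometry and arithmetic. Propositions \ref{sym} and \ref{univ} solve that problem for Gaussian data and permutation-invariant attacks, with an explicit radius when signs are free. We do not determine $r(\Theta)$ for sets without symmetry, and the variance in Proposition \ref{main}(2) depends on the law of $\theta$.

\section{Permutation-invariant attacks}\label{perm}

Let $P_k$ be the orthonormal Hermite polynomials. For $x\in\R^n$, define
\begin{equation}\label{V}
V(x)=\frac1n\sum_{k\ge1}4^{-k}\Bigl[\Bigl(\sum_{j=1}^nP_k(x_j)\Bigr)^2+\sum_{j=1}^nP_k(x_j)^2\Bigr],
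\qquad\Omega_\alpha=\{V\le1/\alpha\}.
\end{equation}
This is a variant of Neyman's smooth test \cite{Ney}. Since $\int V\,d\gamma=2/3$, we have $\gamma(\Omega_\alpha)\ge1-\alpha$.

\begin{proposition}[Universal test]\label{univ}
Let $\Theta$ be permutation-invariant. Either both errors of $\Omega_\alpha$ against $\Theta$ are at most $\alpha$, or, for every $0<a\le1/2$, the errors of every test against $a\Theta$ sum to at least $1-Ca/\sqrt\alpha$. Here $C$ is absolute.
\end{proposition}

We use the following bound, whose proof adapts the permanent method of Han and Niles-Weed \cite{HN}.

\begin{lemma}\label{permlemma}
Let $x_1,\dots,x_n$ be independent real variables, each constant or with a bounded density relative to $N(0,1)$. Let $\overline V$ be \eqref{V} with each $P_k(x_j)$ replaced by its expectation. Let $\pi$ be a uniform permutation and $G\sim\gamma$, with $x,\pi,G$ independent. For $0<a\le1/2$, the law of $a\,\pi(x)+\sqrt{1-a^2}\,G$ is within $Ca\overline V^{1/2}$ of $\gamma$ in total variation.
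\end{lemma}

\begin{proof}
The density of $ax_j+\sqrt{1-a^2}\,G_j$ relative to $N(0,1)$ is $1+g_j$, where $g_j=\sum_{k\ge1}a^k\,\E[P_k(x_j)]P_k$. Let $K$ be the Gram matrix of the $g_j$, and let $z$ be a circular complex Gaussian vector with covariance $K$. Write $e_\ell$ for the elementary symmetric polynomials. Expanding the permanent and using Wick's formula, we find that the $\chi^2$-divergence from $\gamma$ satisfies
\[
1+\chi^2=\frac{\operatorname{per}(1+K_{ij})}{n!}=\sum_{\ell=0}^n\frac{(n-\ell)!}{n!}\,\E|e_\ell(z)|^2.
\]
Set $M^2=|\sum z_j|^2+\sum|z_j|^2$, so that $\E M^2\le4a^2n\overline V$. We have $|\prod(1+wz_j)|^2\le e^{2|w|M+|w|^2M^2}$. Cauchy's estimate on $|w|=\sqrt\ell/M$ therefore gives $|e_\ell(z)|^2\le(e^3M^2/\ell)^\ell$. Also $\E M^{2\ell}\le\ell!(\E M^2)^\ell$ by Minkowski's inequality, and $(n-\ell)!/n!\le(e/n)^\ell$. Hence $\chi^2\le\sum_{\ell\ge1}(4e^4a^2\overline V)^\ell$, which implies the claim.
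\end{proof}

\begin{proof}[Proof of Proposition \ref{univ}]
If the first alternative fails, \eqref{sep} gives $x,y\in\Omega_\alpha$ with $y-x\in\Theta$. Apply the lemma to $x$ and to $y$ with the same $\pi$ and $G$. The two resulting vectors differ by $a\,\pi(y-x)\in a\Theta$, so \eqref{couple} applies.
\end{proof}

\section{Entire functions}\label{entire}

From now on $z=\lambda+i\xi\in\C^d$, the dot product is bilinear, and $\jb z=(1+|z|^2)^{1/2}$. We write $\gamma_t$ for the density of $N(0,tI)$. Throughout this section $s,L\ge1$ and $0<\rho\le1$.

\begin{lemma}[Positivity]\label{pos}
Let $w:\R^d\to(0,\infty)$ be bounded. Let $h$ be entire, with $h(0)=1$ and $|h(z)|\le w(\lambda)e^{s(1+|\xi|^2)}$, and suppose that
\[
L^{-1}w(\lambda)\le\Re h(z)\le|h(z)|\le Lw(\lambda)\qquad\text{for }|\xi|\le\rho.
\]
If $t\ge C(d,L,\rho)s$, there is a probability density $p(x)\le2Lw(x/t)\gamma_t(x)$ such that
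\[
\int e^{\lambda\cdot x}p(x)\,dx=e^{t|\lambda|^2/2}\Re h(\lambda)\qquad\text{for all }\lambda\in\R^d.
\]
\end{lemma}

\begin{proof}
Let $G,G'$ be independent standard Gaussian vectors, and put
\[
p(x)=\gamma_t(x)\Re\E\,h\bigl(x/t+iG/\sqrt t\,\bigr).
\]
For $t\ge8s$, the event $|G|>\rho\sqrt t$ contributes at most $2^{d/2}e^{s-\rho^2t/8}w(x/t)$ to the expectation in absolute value. For $t\ge Cs$, the complementary event has probability at least $1/2$, so $p$ is positive and has the stated upper bound. Its Laplace transform is $e^{t|\lambda|^2/2}\Re\E\,h(\lambda+(G'+iG)/\sqrt t)$. The mean value property finishes the proof.
\end{proof}

The next lemma corrects a smooth solution of a linear equation to an entire one, with a small \emph{relative} change near $\R^d$. It follows H\"ormander's Koszul complex method \cite{H2}, with a different weight for each unknown. We use the following form of \cite[Theorem 2.2.1$'$]{H1}. If $\Phi-S|z|^2$ is plurisubharmonic, $S>0$, and $a\in L^2(e^{-\Phi})$ is a $\db$-closed $(0,q)$-form on $\C^d$ with $q\ge1$, then $\db v=a$ has a solution with
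\begin{equation}\label{horm}
\int|v|^2e^{-\Phi}\le\frac{C_d}S\int|a|^2e^{-\Phi}.
\end{equation}

\begin{lemma}[Gluing]\label{glue}
Let $\omega$ range over a finite probability space. Let $F_\omega$ be entire, and let $W_\omega=W_\omega(\lambda)$ be smooth and positive, with
\[
\|\nabla^2\ln W_\omega\|\le L,\qquad\E\sup_z|F_\omega|W_\omega\le L.
\]
Let $u_\omega$ be smooth functions such that $f=\E F_\omega u_\omega$ is entire. Suppose that all $\db u_\omega$ are supported in a closed set $\Gamma\subset\{|\xi|\ge4\rho\}$, and that near $\Gamma$ there are smooth $g_\omega$ with $\E F_\omega g_\omega=1$. Assume that $|u_\omega|$ and $|\db u_\omega|$ on $\C^d$, and $|g_\omega|$ and $|\db g_\omega|$ on $\Gamma$, are at most $W_\omega e^{s(1+|\xi|^2)}$.

Then, for every $\delta>0$, there are entire functions $\tilde u_\omega$ with $\E F_\omega\tilde u_\omega=f$, $\tilde u_\omega(0)=u_\omega(0)$, and
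\[
|\tilde u_\omega-u_\omega|\le\delta W_\omega\ \text{ for }|\xi|\le\rho,\qquad
|\tilde u_\omega|\le W_\omega e^{Cs(1+|\xi|^2)}\ \text{ on }\C^d.
\]
The constant $C$ depends only on $d,L,\rho,\delta$.
\end{lemma}

\begin{proof}
Take $S=C_1s$, with $C_1$ large. For $1\le k\le d+1$, consider families $a(\omega_1,\dots,\omega_k)$ of $(0,q)$-forms that are antisymmetric in the indices. Set
\[
\Phi=2S|\xi|^2+2\sum_{j=1}^k\ln W_{\omega_j}+d\ln\frac{|z|^2}{1+|z|^2},\qquad
\|a\|^2=\max_{\omega_1,\dots,\omega_k}\ \sup_{z_0}\int|a|^2e^{-\Phi-\jb{z-z_0}}.
\]
The complex Hessian of $\Phi$ is at least $S-O(1)$.

We claim that if $\db a=0$, $q\ge1$ and $\|a\|<\infty$, then $\db v=a$ has an antisymmetric solution with $\|v\|\le\|a\|$. Let $v$ be the minimal solution in $L^2(e^{-\Phi-\jb z})$. It is antisymmetric because $\Phi$ is symmetric in the indices. We now use a device of Berndtsson and Charpentier \cite{BC}. The function $\psi=\jb z-\jb{z-z_0}$ is bounded, and its first two derivatives are bounded uniformly in $z_0$. The form $ve^\psi$ is orthogonal to the closed forms in $L^2(e^{-\Phi-\jb z-\psi})$, so it is the minimal solution of its own equation in that space. By \eqref{horm},
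\[
\int|v|^2e^{-\Phi-\jb{z-z_0}}\le\frac CS\int(|a|^2+|v|^2)e^{-\Phi-\jb{z-z_0}}.
\]
Absorbing the last term proves the claim.

Define
\[
\iota a=\E_\omega F_\omega\,a(\omega,\cdot),\qquad
(g\wedge a)(\omega_0,\dots,\omega_k)=\sum_j(-1)^jg_{\omega_j}\,a(\omega_0,\dots,\widehat{\omega_j},\dots,\omega_k).
\]
Then $\iota^2=0$, $\iota\db=\db\iota$, and $\|\iota a\|\le L\|a\|$ by Minkowski's inequality. Near $\Gamma$, we have $\iota(g\wedge a)+g\wedge\iota a=a$.

Put $u_1=u$ and $u_{k+1}=g\wedge\db u_k$, extended by zero. Since $\iota\db u_1=\db f=0$, induction gives $\iota u_{k+1}=\db u_k$. As $\db^2=0$, only $g$, $\db g$ and $\db u$ occur in $u_k$ for $k\ge2$. These forms are supported in $\Gamma$, so
\[
\|u_k\|\le Ce^{(d+1)s-8\rho^2S},\qquad2\le k\le d+1.
\]
The $(0,d)$-form $u_{d+1}$ is closed. Starting from $v_{d+2}=0$, use the claim to solve
\[
\db v_k=u_k-\iota v_{k+1},\qquad k=d+1,\dots,2.
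\]
Each right-hand side is closed, by the preceding equation and $\iota^2=0$. Then $\tilde u=u-\iota v_2$ is entire, $\iota\tilde u=f$, and $\|\tilde u-u\|\le Ce^{(d+1)s-8\rho^2S}$.

The difference $\tilde u-u$ is holomorphic for $|\xi|<4\rho$. It is square integrable against $|z|^{-2d}$ near the origin, so it vanishes there. For $|\xi_0|\le\rho$, apply the mean value inequality on $B(z_0,\rho)$ to $(\tilde u_\omega-u_\omega)e^{-\nabla\ln W_\omega(\lambda_0)\cdot(z-z_0)}$. This gives
\[
|\tilde u_\omega-u_\omega|(z_0)\le CW_\omega(\lambda_0)e^{4\rho^2S}\|\tilde u-u\|\le\delta W_\omega(\lambda_0)
\]
if $C_1$ is large. The same argument, applied to $\tilde u_\omega$ on a unit ball about any $z_0$, gives the global bound.
\end{proof}

\section{Proof of (1) of Propositions \ref{main}, \ref{sym} and \ref{alph}}\label{part1}

Suppose that $X$ and $X+\theta$ have law $N(0,tI)$. Then $\theta$ is centered, and $\|\theta\|_{\psi_2}\le C_d\sqrt t$. For every $\zeta\in\C$,
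\begin{equation}\label{nec}
e^{-t|\xi|^2/2}|1-\zeta|=\bigl|\E e^{i\xi\cdot X}(e^{i\xi\cdot\theta}-\zeta)\bigr|\le\E|e^{i\xi\cdot\theta}-\zeta|.
\end{equation}
Averaging over $\zeta=e^{i\xi\cdot\theta'}$ proves Proposition \ref{main}(1). For a real variable $\vartheta$, the choice $\zeta=-1$ gives $\E|\cos\xi\vartheta|\ge e^{-2t\xi^2}$. Hence $Q(\vartheta)\le C\sqrt t$.

Write $\varphi_x(\xi)=n^{-1}\sum_je^{i\xi\cdot x_j}$. In the setting of Proposition \ref{sym}, suppose that $a\Theta$ is not detectable. By \eqref{sep}, there are $x,y\in\Omega_{0.1}$ with $\theta=y-x\in a\Theta$. Mehler's formula gives $\sum_{k\ge0}4^{-k}P_k(u)^2\ge e^{u^2/5}$. Thus $n^{-1}\sum e^{x_j^2/5}\le11$, and likewise for $y$, so $\|\vartheta_\theta\|_{\psi_2}\le C$. The expansion $e^{i\xi u+\xi^2/2}=\sum(i\xi)^kP_k(u)/\sqrt{k!}$ and Cauchy--Schwarz give
\[
|e^{\xi^2/2}\varphi_x(\xi)-1|\le e^{2\xi^2}\sqrt{10/n},
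\]
and the same bound for $y$. Therefore
\[
\frac1n\sum_j|\cos\xi\theta_j|\ge\frac12|\varphi_x(2\xi)+\varphi_y(2\xi)|\ge e^{-2\xi^2}\bigl(1-e^{8\xi^2}\sqrt{10/n}\,\bigr).
\]
Either this is at least $e^{-2\xi^2}/2$, or $1/n\ge e^{-16\xi^2}/40$. In both cases $\E|\cos\xi\vartheta_\theta|\ge e^{-16\xi^2}/80$. For small $\xi$, we also have $\E|\cos\xi\vartheta_\theta|\ge1-C\xi^2$. Thus $aq\le Q(\vartheta_\theta)\le C$, which proves Proposition \ref{sym}(1).

Finally, suppose that $aA^n$ is not detectable. Applying \eqref{sep} to $\{|x|^2\le10dn\}$ shows that $a\le C$, since $0\notin A$. For fixed $\xi$, the set
\[
\{x:|\varphi_x(\xi/a)-e^{-|\xi|^2/(2a^2)}|\le4/\sqrt n\}
\]
has measure at least $15/16$. It therefore contains points $x,y$ with $y-x\in aA^n$. For every $b\in A$, we have $|\varphi_y(\xi/a)-e^{i\xi\cdot b}\varphi_x(\xi/a)|\le\Delta_A(\xi)$. Hence
\[
e^{-|\xi|^2/(2a^2)}N_A(\xi)\le\Delta_A(\xi)+8/\sqrt n.
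\]
It follows that $s_n\le3+1/(2a^2)\le C/a^2$, which proves Proposition \ref{alph}(1).

\section{Proof of (2) of Propositions \ref{main}, \ref{sym} and \ref{alph}}\label{part2}

Let $\nu$ be the uniform law on the origin and the points $\pm e_j/2$ and $\pm e_j/(2\sqrt2)$, where $e_j$ are the coordinate vectors of $\R^d$. The following quantitative statement is the main step.

\begin{lemma}\label{key}
Let $\mu$ be a centered, finitely supported law on $\R^d$, with $\int e^{|\theta|^2}d\mu\le2$ and $\int|u\cdot\theta|\,d\mu\ge\kappa>0$ for all unit vectors $u$. Suppose that, for some $s\ge1$ and $0\le\eta\le1/2$, its functions $N,\Delta$ satisfy
\[
N(\xi)\le e^{s(1+|\xi|^2)}(\Delta(\xi)+\eta)\qquad\text{for all }\xi.
\]
Then $\theta\sim(1-\eta)\mu+\eta\nu$ is concealed at every variance $t\ge Cs$. Given any value of $\theta$ with $|\theta|\le1$, the densities of $X$ and $X+\theta$ are at most $C\gamma_t$. The constant $C$ depends only on $d$ and $\kappa$.
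\end{lemma}

\begin{proof}
From now on $\E$, $N$ and $\Delta$ refer to the mixture, and we replace $\kappa$ by $\kappa/2$. Since $\sqrt2$ is badly approximable, $\int|e^{i\xi\cdot\theta}-\zeta|\,d\nu\ge c_r/|\xi|$ for all $\zeta\in\C$ and $|\xi|\ge r>0$. Consequently,
\begin{equation}\label{dio2}
N(\xi)\le e^{C_rs(1+|\xi|^2)}\Delta(\xi)\qquad\text{for }|\xi|\ge r.
\end{equation}
We will choose constants $R,r,\rho,\delta$ in this order, depending only on $d$ and $\kappa$.

\smallskip
\emph{Step 1: a solution near $\R^d$.}
Call $\theta$ \emph{short} if $|\theta|\le R$, and \emph{long} otherwise. Since $\theta$ is centered, for large $R\ge1$ and every unit vector $u$,
\begin{equation}\label{two}
\E[(u\cdot\theta)_+;\text{short}]\ge\kappa/4.
\end{equation}
In particular, $\Sigma=\E[\theta\theta^{\mathsf T};\text{short}]\ge\kappa^2I/16$. Also, with probability at least $\kappa/(8R)$, the vector $\theta$ is short and $u\cdot\theta\ge\kappa/8$.

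Let $\beta(x)=x/(e^x-1)$, a function familiar from the Scharfetter--Gummel scheme \cite{SG}. For real $x$, it is positive and satisfies
\[
\max(-x,1-x/2)\le\beta(x)\le1+|x|,\qquad e^x\beta(x)=\beta(-x).
\]
The first two derivatives of $\ln\beta$ are bounded on $|\operatorname{Im}x|\le\pi$. Define the entire map
\[
y(z)=\Sigma^{-1}\E\Bigl[\theta\Bigl(1-\frac{e^{-z\cdot z}}{\beta(z\cdot\theta)}\Bigr);\text{long}\Bigr],
\]
and put
\[
U_\theta(z)=\begin{cases}\beta(z\cdot\theta)(1+y(z)\cdot\theta),\\ e^{-z\cdot z},\end{cases}
\qquad
w_\theta(\lambda)=\begin{cases}\beta(\lambda\cdot\theta)/\jb\lambda,&\theta\text{ short},\\ e^{-|\lambda|^2}/\jb\lambda,&\theta\text{ long}.\end{cases}
\]
Then $U_\theta(0)=1$, and by the choice of $y$,
\[
\E U_\theta(z)(e^{z\cdot\theta}-1)=z\cdot\E\frac{\theta\,U_\theta(z)}{\beta(z\cdot\theta)}=z\cdot\E\theta=0.
\]
For $|\xi|\le1$, we have $|e^{-z\cdot z}/\beta(z\cdot\theta)|\le e^{1+|\theta|^2/4}$. Thus $R|y(z)|\le1/10$ once $R$ is large. By \eqref{two} and the lower bounds on $\beta$,
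\[
b(\lambda):=\E[\beta(\lambda\cdot\theta);\text{short}]\ge c\jb\lambda,
\]
where $c$ does not depend on $R$. Fix $R$ sufficiently large. Then, for all small $\rho$ and $|\xi|<8\rho$,
\[
\Bigl|\frac{U_\theta(z)}{\beta(\lambda\cdot\theta)}-1\Bigr|\le\frac15\quad(\theta\text{ short}),\qquad
\Bigl|\frac{\E U_\theta(z)}{b(\lambda)}-1\Bigr|\le\frac14.
\]
Hence $T_\theta=U_\theta/\E U_\theta$ is a holomorphic solution of \eqref{bezout} on $\{|\xi|<8\rho\}$. On this tube, $|T_\theta|\le Cw_\theta$ and
\begin{equation}\label{Tpos}
\Re T_\theta\ge cw_\theta\quad(\theta\text{ short}),\qquad
\Re(e^{z\cdot z}T_\theta)\ge c/\jb\lambda\quad(\theta\text{ long}).
\end{equation}
The weights satisfy
\begin{equation}\label{weights}
w_\theta\le C,\qquad w_\theta e^{\lambda\cdot\theta}\le Ce^{|\theta|^2/4},\qquad\|\nabla^2\ln w_\theta\|\le C.
\end{equation}
Moreover, $|\nabla\ln w_\theta|\le C$ for short $\theta$, and $w_\theta\asymp1$ on $|\lambda|\le2$ for all $\theta$.

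\smallskip
\emph{Step 2: near-periods.}
For a pair $\omega=(\theta,\theta')$ of independent copies, put
\[
F_\omega=e^{z\cdot\theta}-e^{z\cdot\theta'},\qquad W_\omega=w_\theta w_{\theta'}.
\]
Let $\mathcal B$ be the event that both are short, and define
\[
D(z)^2=\E[|F_\omega|^2W_\omega^2;\mathcal B],\qquad m(z)=\E[(\theta-\theta')F_\omega(z);\mathcal B]\in\C^d.
\]
By \eqref{two}, the Jacobian $m'(0)$ is at least $c_0I$ for some constant $c_0>0$. Fix $r\le1/10$ such that $\|m'(\zeta)-m'(0)\|\le c_0/4$ for $|\zeta|\le5r$.

Considering short pairs with $\lambda\cdot\theta\ge\kappa|\lambda|/8$ and $\lambda\cdot\theta'\le-\kappa|\lambda|/8$, we obtain
\begin{equation}\label{offaxis}
D(z)\ge c\quad(|\lambda|\ge r),\qquad\E|F_\omega(z)|\ge c|\lambda|\quad(|\lambda|\le1).
\end{equation}
Suppose that $D(z_0)$ is below a sufficiently small constant. Then $|\lambda_0|<r$, and there is $\tau\in\C$ with $|\tau|\asymp1$ and
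\[
\E[|e^{z_0\cdot\theta}-\tau|^2;\text{short}]\le CD(z_0)^2.
\]
Therefore $\tau^{-1}m(z_0+\zeta)=m(\zeta)+O(D(z_0))$ in $C^1(\{|\zeta|\le1\})$. By the contraction principle, $m$ has a zero $z_*$ with $|z_*-z_0|\le CD(z_0)\le r/2$. Integrating $m'$ along segments gives
\begin{equation}\label{J}
m(z)=J(z)(z-z_*),\qquad\|J(z)^{-1}\|\le C\quad\text{on }B(z_*,4r),
\end{equation}
with $J$ holomorphic.

Let $Z$ be the set of all zeros obtained in this way. It contains $0$ and is $4r$-separated, and
\begin{equation}\label{Dlow}
D(z)\ge c\min\{1,\operatorname{dist}(z,Z)\}.
\end{equation}
Each $z_*\in Z\setminus\{0\}$ has $|\lambda_*|\le3r/2$, and hence $|\xi_*|\ge3r$. By \eqref{offaxis}, passing from $z_*$ to $i\xi_*$ changes $e^{z\cdot\theta}$ by at most $C|\lambda_*|\le C\E|F_\omega(z_*)|$ in $L^1$. Thus \eqref{dio2} implies
\begin{equation}\label{dio3}
\E|1-e^{z_*\cdot\theta}|\le e^{Cs(1+|\xi_*|^2)}\E|F_\omega(z_*)|.
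\end{equation}

\smallskip
\emph{Step 3: the first equation.}
Fix $\rho\le r/10$ small enough for Step 1. Let $\chi(\xi)$ be a smooth cutoff, equal to $1$ for $|\xi|\le4\rho$ and supported in $|\xi|<8\rho$. Apply Lemma \ref{glue} with index $\theta$, coefficients $1$, weights $w_\theta$, and
\[
g_\theta=\frac{w_\theta\mathbf 1_{\rm short}}{\E[w_\theta;\text{short}]},\qquad u_\theta=\chi T_\theta+(1-\chi)g_\theta.
\]
For any $\delta>0$, this yields entire functions $h^0_\theta$ such that
\[
\E h^0_\theta=h^0_\theta(0)=1,\qquad|h^0_\theta|\le w_\theta e^{C_\delta(1+|\xi|^2)},\qquad
|h^0_\theta-T_\theta|\le\delta w_\theta\ \text{ for }|\xi|\le\rho.
\]

\smallskip
\emph{Step 4: the second equation.}
Its residual is
\[
f=1-\E h^0_\theta e^{z\cdot\theta}=\E h^0_\theta(1-e^{z\cdot\theta}).
\]
By \eqref{weights}, $|f|\le e^{C_\delta(1+|\xi|^2)}$. We solve $\E F_\omega u_\omega=f$ in three regions.

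On $|\xi|<8\rho$, take $u_\omega=(T_\theta-h^0_\theta)T_{\theta'}$. This is a holomorphic solution, since $T$ solves \eqref{bezout} and $\E h^0_\theta=1$. It vanishes at $0$, and it is at most $C\delta W_\omega$ for $|\xi|\le\rho$, with $C$ independent of $\delta$.

Near $z_*\in Z\setminus\{0\}$, estimate \eqref{dio3} gives $|f(z_*)|\le M_*\E|F_\omega(z_*)|$, where $M_*=e^{C_\delta s(1+|\xi_*|^2)}$. Hence there are numbers $k_\omega$ with $|k_\omega|\le M_*$ and $\E k_\omega F_\omega(z_*)=f(z_*)$. Write
\[
f(z)-\E k_\omega F_\omega(z)=v(z)\cdot(z-z_*),
\]
where $v$ is the average of the gradient of the left side over $[z_*,z]$. After increasing $C_\delta$, Cauchy's estimate gives $|v|\le M_*$ on $B(z_*,4r)$. By \eqref{J}, a holomorphic solution on that ball is
\[
u_\omega=k_\omega+v\cdot J^{-1}(\theta-\theta')\,\mathbf 1_{\mathcal B}.
\]

Off $Z$, take $u_\omega=fg_\omega$, where now $g_\omega=\overline{F_\omega}W_\omega^2\mathbf 1_{\mathcal B}/D^2$. By \eqref{weights} and \eqref{Dlow}, both $g_\omega$ and its first derivatives are $O(W_\omega)$ wherever $\operatorname{dist}(z,Z)\ge4\rho$.

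Patch these solutions using $\chi$ and cutoffs equal to $1$ on $B(z_*,r)$ and supported in $B(z_*,2r)$, for $z_*\in Z\setminus\{0\}$. The supports of all these cutoffs are disjoint. The resulting smooth solution has $\db u_\omega$ supported in
\[
\Gamma=\{|\xi|\ge4\rho,\ \operatorname{dist}(z,Z\setminus\{0\})\ge r\}.
\]
Lemma \ref{glue} applies with $C_\delta s$ in place of $s$, and gives an entire solution $\tilde u_\omega$ vanishing at $0$. Set
\[
h_\theta=h^0_\theta+\E_{\theta'}\bigl[\tilde u_{(\theta,\theta')}-\tilde u_{(\theta',\theta)}\bigr].
\]
The added term has mean zero, and its mean against $e^{z\cdot\theta}$ is $f$. Thus $h$ solves \eqref{bezout}, and
\[
|h_\theta|\le w_\theta e^{C_\delta s(1+|\xi|^2)},\qquad|h_\theta-T_\theta|\le C\delta w_\theta\ \text{ for }|\xi|\le\rho.
\]

\smallskip
\emph{Step 5: the coupling.}
Fix $\delta$ so small that \eqref{Tpos} holds for $h$ on $|\xi|\le\rho$, with $c$ halved. Let $t\ge Cs$. For short $\theta$, apply Lemma \ref{pos} to $h_\theta$, with weight $w_\theta$ and variance $t$. For long $\theta$, apply it to $e^{z\cdot z}h_\theta$, with weight $1/\jb\lambda$ and variance $t-2$. In either case we obtain a probability density $p_\theta$ with Laplace transform $e^{t|\lambda|^2/2}\Re h_\theta(\lambda)$.

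Given $\theta$, draw $X$ from $p_\theta$. By \eqref{bezout}, both $X$ and $X+\theta$ have Laplace transform $e^{t|\lambda|^2/2}$. For $|\theta|\le1$, the bound $p_\theta(x)\le Cw_\theta(x/t)\gamma_t(x)$ and \eqref{weights} give both $p_\theta(x)\le C\gamma_t(x)$ and $p_\theta(x)\le C\gamma_t(x+\theta)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}(2)]
We may assume $\theta\ne0$ with positive probability. Work in the linear span of its support; in the orthogonal complement, use the same independent Gaussian for both vectors. After rescaling, $\E e^{|\theta|^2}\le2$, $\E|u\cdot\theta|\ge2\kappa>0$ for all unit $u$, and \eqref{dio} holds with some $s\ge1$.

Let $\theta^{(k)}$ be conditional expectations of $\theta$ on finite partitions, with $\eta_k=\E|\theta-\theta^{(k)}|\to0$. Replacing $\theta$ by $\theta^{(k)}$ changes $N$ by at most $\eta_k|\xi|$ and $\Delta$ by at most $2\eta_k|\xi|$. For large $k$, Lemma \ref{key} therefore applies with $s+2$ and $\eta=\eta_k$, and with one value of $t$. The resulting pairs of Gaussian vectors are tight. Any weak limit has marginals $N(0,tI)$, and its difference has the law of $\theta$.
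\end{proof}

\begin{proof}[Proof of Proposition \ref{sym}(2)]
The case $\vartheta=0$ is trivial, so normalize $Q(\vartheta)=1$. Round $|\vartheta|$ down to finitely many values, with mean error at most $\eta\le1/2$, and then mix in an atom of mass $\eta$ at zero. This reduces $\E|\cos\xi\vartheta|$ by a factor of at most $2+|\xi|$. By the limiting argument above, it suffices to treat finitely supported symmetric $\vartheta$ with
\[
\E e^{\vartheta^2}\le2,\qquad\E|\cos\xi\vartheta|\ge e^{-2(1+\xi^2)}.
\]
All constants below are absolute.

Use the index $\omega=|\vartheta|$ and the coefficients $F_\omega=\cosh(z\omega/2)$. Call $\omega$ short if $\omega\le R$, where $R$ is a large constant. Put
\[
T_\omega=\begin{cases}\dfrac{1-e^{-z^2}\E[F_\omega;\text{long}]}{P(\text{short})\,F_\omega},\\[8pt] e^{-z^2},\end{cases}
\qquad
W_\omega=\begin{cases}1/\cosh(\lambda\omega/2),&\omega\text{ short},\\[8pt] e^{-\lambda^2},&\omega\text{ long}.\end{cases}
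\]
Then $\E F_\omega T_\omega=T_\omega(0)=1$. On a sufficiently thin tube $|\xi|<8\rho$, we have $|T_\omega/W_\omega-1|\le1/2$ for short $\omega$, and $|T_\omega|\le eW_\omega$ for long $\omega$.

Let $D^2=\E|F_\omega|^2W_\omega^2e^{-\omega^2}$, and note that $|F_\omega|^2=\cos^2(\xi\omega/2)+\sinh^2(\lambda\omega/2)$. For $|\lambda|\le1$, Cauchy--Schwarz gives
\[
D^2\ge c\bigl(\E|\cos(\xi\omega/2)|\bigr)^2.
\]
For $|\lambda|\ge1$ and short $\omega$,
\[
|F_\omega|^2W_\omega^2\ge\max\{\cos^2(\xi\omega/2),\tanh^2(\omega/2)\}\ge c/(1+\xi^2).
\]
Thus $D\ge e^{-C(1+\xi^2)}$ everywhere. The functions $g_\omega=\overline{F_\omega}W_\omega^2e^{-\omega^2}/D^2$ satisfy $\E F_\omega g_\omega=1$. They and their first derivatives are at most $W_\omega e^{C(1+\xi^2)}$.

Apply Lemma \ref{glue} to $\chi T_\omega+(1-\chi)g_\omega$, with $\delta=1/10$. Then apply Lemma \ref{pos} as in Step 5, using weight $1$ and variance $t-2$ for long $\omega$. For an absolute $t$, we obtain a variable $M$, independent of the sign of $\vartheta$ given $\omega$, such that
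\[
\E e^{\lambda M}\cosh(\lambda\omega/2)=e^{t\lambda^2/2}.
\]
Both $M-\vartheta/2$ and $M+\vartheta/2$ then have law $N(0,t)$. This proves the first assertion.

For the second, let $a_0$ be a small absolute constant. If $aq<c$, with $c$ small in terms of $a_0$, there is $\theta\in\Theta$ for which $(a/a_0)\vartheta_\theta$ is concealed at variance $1$. Let $(X,Y)$ be the corresponding pair, defined jointly with the index $J$. For $1\le j\le n$, independently draw $(x_j,y_j)$ from its conditional law given $J=j$. The numbers $b_{jk}=\E[P_k(X)\mid J=j]$ satisfy $\sum_{j=0}^nb_{jk}=0$ for $k\ge1$. Therefore
\[
\Bigl(\sum_{j=1}^nb_{jk}\Bigr)^2+\sum_{j=1}^nb_{jk}^2=\sum_{j=0}^nb_{jk}^2\le n+1.
\]
Thus $\overline V\le2/3$ for $x$, and likewise for $y$. Lemma \ref{permlemma}, with amplitude $a_0$ and common $\pi,G$, produces two vectors within $Ca_0$ of $\gamma$. Their difference is a signed permutation of $a\theta$. By \eqref{couple}, $a\Theta$ is not detectable.
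\end{proof}

\begin{proof}[Proof of Proposition \ref{alph}(2)]
Rescaling $A$ changes $s_n$ by a bounded factor, so assume that its letters have norm at most $1/2$. Fix a centered law $\mu$ giving positive mass to every letter. For this law, $N\le N_A$ and $\Delta\ge c\Delta_A$.

Apply Lemma \ref{key} with $\eta=c_1/\sqrt n$, $s=C(c_1)s_n$ and $t=a^{-2}$, where $c_1$ is a small constant. Keep the resulting densities $p_\theta$, but draw $\theta$ from $\mu$ alone. The bounds on the conditional densities show that $X$ and $X+\theta$ now have densities $(1+O(\eta))\gamma_t$. For $n$ independent copies, each $\chi^2$-divergence is at most $e^{Cc_1^2}-1$. Rescale by $a$ and use \eqref{couple}.

If $s_n$ is bounded, then $\mu$ satisfies \eqref{dio}. The conditional law of $a\theta$ given $aX$, in the coupling of Proposition \ref{main}, defines the required chain.
\end{proof}

\begin{proof}[Proof of Corollary \ref{class}]
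We always have $s_n=O(\ln n)$. If $A$ is periodic, then $\Delta_A(2\pi/h)=0<N_A(2\pi/h)$, so $s_n\asymp\ln n$.

Otherwise, the differences of letters generate either a lattice containing $A$ or a dense subgroup of $\R$. In the first case, each letter is an integer combination of differences, so $N_A\le C\Delta_A$ and $A$ is perfect. In the second case, $N_A/\Delta_A$ is bounded on every set $0<|\xi|\le M$. Hence $s_n\le C_M+M^{-2}\ln(2\sqrt n)$ for every $M$. This proves (1).

If two differences have an irrational ratio that is not a Liouville number, then $\Delta_A(\xi)\ge c|\xi|^{-k}$ for some $k$ and all $|\xi|\ge1$. Irrational algebraic numbers, and almost all real numbers, are not Liouville. This proves (2).

For (3), write $\xi=\pi q+\zeta$ with $q\in\mathbb Z$ and $|\zeta|\le\pi/2$. If $q$ is even, then $N_A\le\Delta_A+|\zeta|\le C\Delta_A$. If $q$ is odd, then $N_A\asymp1$ and $\Delta_A\asymp|\zeta|+\operatorname{dist}(qb,2\mathbb Z+1)$. Boundedness of $s_n$ is therefore equivalent to the stated inequality.
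\end{proof}

\begin{thebibliography}{99}

\bibitem{BC} B. Berndtsson and Ph. Charpentier, \emph{A Sobolev mapping property of the Bergman kernel}, Math. Z. 235 (2000), 1--10.

\bibitem{HN} Y. Han and J. Niles-Weed, \emph{Approximate independence of permutation mixtures}, arXiv:2408.09341.

\bibitem{H1} L. H\"ormander, \emph{$L^2$ estimates and existence theorems for the $\bar\partial$ operator}, Acta Math. 113 (1965), 89--152.

\bibitem{H2} L. H\"ormander, \emph{Generators for some rings of analytic functions}, Bull. Amer. Math. Soc. 73 (1967), 943--949.

\bibitem{HST} D. M. Hua, A. Song and S. Tudose, \emph{On Talagrand's convexity conjecture}, arXiv:2605.10908.

\bibitem{Huang} G. Huang, \emph{Focused width in adversarial fake detection: a separation}, arXiv:2607.05379.

\bibitem{LSS} Y. P. Liu, A. Sah and M. Sawhney, \emph{A Gaussian fixed point random walk}, arXiv:2104.07009.

\bibitem{MPV} S. Mendelson, G. Paouris and R. Vershynin, \emph{Can we spot a fake?}, arXiv:2410.18880.

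\bibitem{Ney} J. Neyman, \emph{``Smooth test'' for goodness of fit}, Skand. Aktuarietidskr. 20 (1937), 149--199.

\bibitem{SG} D. L. Scharfetter and H. K. Gummel, \emph{Large-signal analysis of a silicon Read diode oscillator}, IEEE Trans. Electron Devices 16 (1969), 64--77.

\bibitem{Sm} G. Smirnov, \emph{Detecting adversarial attacks on random samples}, arXiv:2408.06166.

\bibitem{Song} A. Song, \emph{Sum of Gaussian vectors and large sets}, arXiv:2602.22342.

\bibitem{Tal} M. Talagrand, \emph{Are all sets of positive measure essentially convex?}, in Geometric Aspects of Functional Analysis, Oper. Theory Adv. Appl. 77, Birkh\"auser, 1995, 295--310.

\end{thebibliography}

\end{document}
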